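# When Is Neural Collapse Independent of the Architecture? Data Piling of Optimal Weight-Decayed First Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers fitted to a few high-dimensional observations can send training and test data to class-specific points. We ask when a network that learns its features does the same. The network reads its input only through a dense affine layer with weight decay and a free bias, and its loss is additive over observations. The later layers are arbitrary, and we study first layers that minimize the objective.

Suppose that an affine map can pile the $K$ classes at affinely independent points, as it can whenever the training Gram matrix is nonsingular. We prove that requiring a collapsed first layer costs nothing for every such network if and only if a multimarginal transport index of the data equals one. When a related transport cost is below one, an explicit inequality bounds the distance of every optimal first layer from the kernel maximal data piling subspace.

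We then turn to unseen data in spiked high-dimensional models. With fixed sample sizes and weak spikes, all optimal first layers pile both training and test data. With at least $K-1$ critical spikes whose factors have densities, no optimal first layer on the raw features piles test data. For slowly growing samples, and affinely independent class means whose differences are orthogonal to the spikes, we find the sharp threshold below which every network removes the spikes by itself. The threshold concerns how much the spike distributions differ between classes, and shared spikes of any size lie below it.

## 1 Introduction

A common way to solve a classification task with few labels is to freeze a pretrained encoder and train a head on its features. The head may be a linear probe, a kernel machine, or a deep network. If it sends the unseen observations of each class close to one point, prediction becomes a comparison of $K$ points. This geometry could be produced by the particular head, or it could be dictated by the features. We seek the condition on the data under which the choice of head does not matter.

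Papyan et al. (2020) observed that trained networks collapse the last-layer training features of each class, a phenomenon called *neural collapse*. Much of its theory treats the features as free variables (Mixon et al., 2022; Súkeník et al., 2024). Results that retain the data concern specific architectures. These include shallow ReLU networks with a penalty on activations (Hong & Ling, 2024), wide networks ending in linear layers (Jacot et al., 2025), three-layer mean-field networks (Wu & Mondelli, 2025), and residual networks or transformers whose depth tends to infinity (Súkeník et al., 2025). For two-layer networks, low-rank first layers are known to arise on nearly orthogonal data (Frei et al., 2023) and on Gaussian inputs (Mousavi-Hosseini et al., 2023). On unseen data, Galanti et al. (2022) bounded within-class variation by its training value and a complexity term, whereas Hui et al. (2022) found that collapse often fails to carry over.

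A parallel literature studies *data piling* in the high-dimension, low-sample-size (HDLSS) regime of Hall et al. (2005). The maximal data piling direction sends each training class to a point and separates the points as far as possible (Ahn & Marron, 2010). Chang et al. (2021) and Kim et al. (2024) constructed linear maps that pile test data as well. Our starting point is Anonymous (2026), who introduced the *kernel maximal data piling* (KMDP) subspace. That work proves that KMDP piles test data under weak spikes, and that no map in the empirical span of a Gaussian kernel does so under critical spikes. It restores piling by estimating the spikes from additional data. Its motivation is neural collapse, but its results do not cover feature learning.

We connect the two phenomena without restricting the layers above the first. The first layer must be dense, with weight decay and a free bias, and our results concern minimizers or near-minimizers of the objective. For classes that can be piled by an affine map, we give a necessary and sufficient transport condition for collapse to be optimal in every such network. We also give a stability bound around the KMDP subspace (Section 2). The proof replaces each class by one of its members. Súkeník et al. (2024) used such a replacement for unconstrained features, where the penalty separates over observations. With actual data it does not separate, and the cost depends on how the $K$ members are chosen jointly. This gives a multimarginal transport problem, whose dual solution supplies a network on which collapse fails.

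These deterministic results yield statements about unseen data that hold for all such networks simultaneously. Under weak spikes, every optimal first layer is asymptotically a function of the KMDP scores. For two spherical Gaussian classes with $n=o(p)$ and diverging mean distance, all optimal first layers have the same asymptotic test variance ratio, which we compute (Section 3). Under at least $K-1$ critical spikes with densities, a fixed sample leaves a variance floor at every optimal first layer on the raw features. With slowly growing samples and nondegenerate mean differences orthogonal to the spikes, the floor disappears below a sharp transport threshold. Below that threshold, optimal ReLU networks of any fixed depth, with widths at least $K$ and small weight decay, pile test data at every layer (Section 4). All proofs are in Appendix A.

## 2 Piling of training data by an arbitrary network

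Let $\mathcal H$ be a real Hilbert space. Let $P_1,\dots,P_K$, with $K\ge2$, be probability measures with finite second moments on a finite-dimensional subspace of $\mathcal H$. In the main example, $P_k$ is the empirical distribution of the training features of class $k$. For operators, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. We write $xy^\top$ for the map $z\mapsto\langle y,z\rangle x$.

### 2.1 Networks and piling subspaces

A *first layer* is a map $x\mapsto Wx+b$ from $\mathcal H$ to some $\mathbb R^m$. For $\lambda>0$ and Borel functions $\varphi_k:\mathbb R^m\to[0,\infty)$, its objective is

$$
\mathcal L_\lambda(W,b)=\sum_{k=1}^K\int\varphi_k(Wx+b)\,dP_k(x)+\lambda\|W\|^2. \tag{1}
$$

We call $(W,b)$ *$\varepsilon$-optimal* if its objective is finite and within $\varepsilon$ of the infimum, and *optimal* if $\varepsilon=0$. Let $\mathcal W$ be the set of nonzero $W$ that are optimal for some $m$, $b$, $\lambda$ and $\varphi_1,\dots,\varphi_K$.

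To see what (1) covers, take a network $x\mapsto g_\vartheta(Wx+b)$ with a nonnegative loss, positive class weights $w_k$, and any penalty on the parameters $\vartheta$ of the *head* $g_\vartheta$. Freeze $\vartheta$ at its trained value and put $\varphi_k=w_k\,\mathrm{loss}(g_\vartheta(\cdot),k)$. The first layer of a global minimizer is then optimal. Depth, width, activations and loss are unrestricted, and they may depend on the data. We do exclude connections that bypass the first layer and operations that couple observations, such as batch normalization.

A first layer is *collapsed* if it is almost surely constant under each $P_k$. All later layers are then collapsed too.

A *piling subspace* is a $(K-1)$-dimensional subspace $\mathcal M$ whose orthogonal projector $\Pi$ sends each $P_k$ to a point $t_k$, with $t_1,\dots,t_K$ affinely independent. The barycentric coordinates of $\Pi x$ with respect to these piles are affine functions $s_1(x),\dots,s_K(x)$. They satisfy $s_k=\delta_{kl}$ on class $l$. Their gradients $q_k\in\mathcal M$ satisfy

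$$
\sum_kq_k=0,\qquad \sum_kt_kq_k^\top=\Pi. \tag{2}
$$

We write $\Omega_{kl}=\langle q_k,q_l\rangle$.

Let $\mathcal S$ be the span of all differences of support points, and let $\mathcal S_0$ be the span of the differences within a class. Denote their projectors by $\Pi_{\mathcal S}$ and $\Pi_0$. The *KMDP subspace* is $\mathcal S\cap\mathcal S_0^\perp$. It is a piling subspace exactly when its dimension is $K-1$. This holds for every training sample with a nonsingular Gram matrix, and the subspace is then the one in Lemma 1 of Anonymous (2026).

### 2.2 A collapse inequality

Fix a piling subspace. For a tuple $\mathbf x=(x_1,\dots,x_K)$ with one member from each class, define

$$
T_{\mathbf x}=\sum_kx_kq_k^\top,\qquad D_{\mathbf x}=(I-\Pi)T_{\mathbf x}.
$$

By (2), $T_{\mathbf x}=\Pi+D_{\mathbf x}$. A *coupling* is a joint law $\pi$ of $\mathbf x$ with marginals $P_1,\dots,P_K$. Define

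$$
\alpha=\|\mathbb E D_{\mathbf x}\|_{\rm op},\qquad
\rho=\inf_\pi\|\mathbb E_\pi D_{\mathbf x}D_{\mathbf x}^\top\|_{\rm op},\qquad
\kappa=\inf_\pi\|\mathbb E_\pi T_{\mathbf x}T_{\mathbf x}^\top\|_{\rm op}. \tag{3}
$$

The *tilt* $\alpha$ does not depend on the coupling. It vanishes exactly when the differences of the class means lie in $\mathcal M$. The *mismatch* $\rho$ measures how differently the classes are distributed off $\mathcal M$, relative to the distances between the piles. We call $\kappa$ the *transport index*.

**Lemma 1 (Replacing each class by one member).** *The first layer $x\mapsto W\sum_ks_k(x)x_k+b$ is collapsed and has linear part $WT_{\mathbf x}$. If $\mathbf x$ is drawn from any coupling $\pi$, its expected unpenalized loss equals that of $(W,b)$. Hence every $\varepsilon$-optimal first layer satisfies*

$$
\|W\|^2\le\mathbb E_\pi\|WT_{\mathbf x}\|^2+\varepsilon/\lambda. \tag{4}
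$$

*Moreover, $W=W\Pi_{\mathcal S}$ for every $W\in\mathcal W$.*

The head and the loss have cancelled from (4). This is why the following bound needs no convexity, smoothness or homogeneity.

**Theorem 1 (Optimal first layers lie near the piling subspace).** *Fix a piling subspace with $\rho<1$. Every $\varepsilon$-optimal first layer satisfies*

$$
\|W(I-\Pi)\|\le\frac{2\alpha}{1-\rho}\,\|W\Pi\|+\sqrt{\frac{\varepsilon}{\lambda(1-\rho)}}. \tag{5}
$$

*In particular, if $\alpha=0$ and $\rho<1$, every optimal first layer is collapsed and satisfies $W=W\Pi$.*

When $\alpha=0$ and $\rho<1$, training the first layer reduces exactly to minimizing

$$
\sum_k\varphi_k(h_k)+\lambda\sum_{k,l}\Omega_{kl}\langle h_k,h_l\rangle
$$

over $K$ vectors $h_k$. This is an unconstrained features model whose feature penalty is determined by the data.

The proof compares $W$ only with the layers of Lemma 1, of which a training sample has finitely many. Thus, when $\rho<1$, any trained network either obeys (5) with $\varepsilon=0$ or is strictly improved by one of these explicit replacements.

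### 2.3 A necessary and sufficient condition

The next theorem shows that $\kappa$ is the exact worst-case price of collapse, measured in units of weight decay.

**Theorem 2 (The price of collapse).** *Suppose that the KMDP subspace has dimension $K-1$, and use it in (3). For $c>0$, the inequality*

$$
\inf_{(W,b)\ \mathrm{collapsed}}\mathcal L_{\lambda/c}(W,b)\le\inf_{(W,b)}\mathcal L_\lambda(W,b) \tag{6}
$$

*holds for all $m$, $\lambda$ and $\varphi_1,\dots,\varphi_K$ if and only if $c\ge\kappa$. If $c<\kappa$, then for any $\lambda$ and any positive class weights, (6) fails for the cross-entropy loss with some frozen, bounded, Lipschitz head.*

*Always $\kappa\ge1$. Consequently, requiring a collapsed first layer leaves the optimal value of every network unchanged if and only if $\kappa=1$, and this is equivalent to*

$$
\alpha=0\quad\text{and}\quad\rho\le1.
$$

For two classes, $\alpha$ is the tangent of the angle between the mean difference and the maximal data piling direction, and

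$$
\kappa=\frac{\inf_\pi\|\mathbb E_\pi(x_1-x_2)(x_1-x_2)^\top\|_{\rm op}}{\|t_1-t_2\|^2}.
$$

The numerator is the square of the one-dimensional subspace robust Wasserstein distance of Paty & Cuturi (2019). Collapse is therefore optimal for every network exactly when this transport distance equals the maximal data piling distance.

## 3 Piling of independent test data

From now on, the $P_k$ are the empirical distributions of training samples of sizes $n_k\ge2$. We write $N=\sum_kn_k$ and $n=\min_kn_k$, and we denote the label of the $i$th pooled observation by $y_i$. The set $\mathcal W$ is now random and is denoted by $\mathcal W_p$. A statement *uniform over $\mathcal W_p$* has error terms that depend on the data alone, so it covers all networks at once.

### 3.1 A spiked feature model

We use the model of Anonymous (2026),

$$
X_{k,i}=\mu_k+p^{\beta/2}U\xi_{k,i}+R_k^{1/2}Z_{k,i}\in\mathbb R^p,\qquad0\le\beta\le1, \tag{7}
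$$

where $U\in\mathbb R^{p\times r}$ has orthonormal columns. The index $i=0$ denotes an independent test observation. The spikes are *weak* if $\beta<1$ and *critical* if $\beta=1$.

**Assumption 1 (Features).** The numbers $K$ and $r$ are fixed, and $\mu_k$, $U$ and $R_k$ are deterministic. All $\xi_{k,i}$ and $Z_{k,i}$ are independent and centered. The law of $\xi_{k,i}$ depends only on $k$ and has covariance $\Theta_k\succ0$. The coordinates of $Z_{k,i}$ are independent, with unit variances and uniformly bounded fourth moments. As $p\to\infty$,

$$
\frac{\mu_k^\top\mu_l}{p}\to\gamma_{kl},\qquad
\frac{U^\top\mu_k}{\sqrt p}\to a_k,\qquad
\frac{\operatorname{tr}R_k}{p}\to\sigma_k^2\in(0,\infty),\qquad
\zeta_p:=\max_k\frac{\operatorname{tr}R_k^2}{p^2}\to0.
$$

**Assumption 2 (Kernel).** The first layer acts on $\Phi(X)\in\mathcal H$, where

$$
\langle\Phi(X),\Phi(X')\rangle=\psi\big(\|X\|^2/p,\;X^\top X'/p,\;\|X'\|^2/p\big).
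$$

The function $\psi$ is continuous, and $\psi(u,u,u)>\psi(u,t,u)$ for $0\le t<u$.

The linear kernel, $\Phi(X)=X/\sqrt p$, gives an ordinary dense layer on the raw features. In that case we measure test piling by

$$
\mathcal V(W)=\frac{\sum_k\operatorname{tr}\{W\operatorname{Cov}(X_{k,0})W^\top\}}{\sum_{k<l}\|W(\mu_k-\mu_l)\|^2}, \tag{8}
$$

with $\mathcal V=\infty$ if the denominator vanishes. This is a pooled form of the class-distance-normalized variance of Galanti et al. (2022). Its training analogue $\widehat{\mathcal V}$ uses the means and covariances of the $P_k$.

### 3.2 Test data piling under weak spikes

Put $\ell_k=\gamma_{kk}+\sigma_k^2$, $B_{kl}=\psi(\ell_k,\gamma_{kl},\ell_l)$ and $\eta_k=\psi(\ell_k,\ell_k,\ell_k)-B_{kk}$. Let $J=I_K-\mathbf 1\mathbf 1^\top/K$ and $H=\operatorname{diag}(\eta_k/n_k)$, and define

$$
\Lambda=I_K-\{J(B+H)J\}^{+}H, \tag{9}
$$

where $+$ denotes the pseudoinverse. The columns of $\Lambda$ sum to one.

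**Theorem 3 (Every network piles under weak spikes).** *Suppose that Assumptions 1 and 2 hold, with $\beta<1$ and fixed $n_k$. Let $\Pi$ project onto the KMDP subspace. Write $h(X)=W\Phi(X)+b$, let $\bar h_k$ be its mean over training class $k$, and put $h_k^{\rm te}=\sum_l\Lambda_{lk}\bar h_l$. Uniformly over $W\in\mathcal W_p$, the three quantities*

$$
\|W(I-\Pi)\|,\qquad \max_i\|h(X_i)-\bar h_{y_i}\|,\qquad \max_k\|h(X_{k,0})-h_k^{\rm te}\|
$$

*are $o_P(1)\|W\|$. If $B$ is positive definite on $\mathbf 1^\perp$, there is $c>0$ such that, with probability tending to one,*

$$
\sum_{k<l}\|h_k^{\rm te}-h_l^{\rm te}\|^2\ge c\|W\|^2\quad\text{for all }W\in\mathcal W_p.
$$

Thus an optimal network asymptotically sees its input only through the KMDP scores. The architecture decides where the training piles go. The same matrix $\Lambda$ then gives the first-layer test piles for every architecture. Concentration passes to any later layer whose Lipschitz constant as a function of $h$, multiplied by $\|W\|$, stays bounded.

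Test concentration on the scale $\|W\|$ uses only the identity $W=W\Pi_{\mathcal S}$. Theorem 1 supplies the training collapse and the separation on that same scale. It is also precise enough to treat growing samples and much weaker signals.

**Corollary 1 (Effect of sample size and signal strength).** *Consider two classes $N(\mu_k,I_p)$ with $n$ observations each, and use the linear kernel. Suppose that $n/p\to0$ and $\delta:=\|\mu_1-\mu_2\|\to\infty$. Uniformly over $W\in\mathcal W_p$,*

$$
\widehat{\mathcal V}(W)=O_P(n/p),\qquad
\mathcal V(W)=\{1+o_P(1)\}\left(\frac2{\delta^2}+\frac{4p}{n\delta^4}\right).
$$

In this model, every optimal first layer asymptotically collapses its training data. It piles test data if and only if $n\delta^4/p\to\infty$. This scale is familiar for linear classifiers (Cao et al., 2021). The corollary shows that no choice of later layers or loss changes even the leading constant of the first-layer ratio.

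## 4 Critical spikes: obstruction and self-correction

In this section $\beta=1$ and the kernel is linear.

### 4.1 A variance floor for every optimal first layer

The obstruction of Anonymous (2026) applies to the Gaussian-kernel span. For the linear kernel, the training span does contain directions that pile test data, under the conditions of Chang et al. (2021). One might hope that a suitable head would lead the first layer to those directions. The next theorem rules this out.

**Theorem 4 (A variance floor at fixed sample size).** *Suppose that Assumption 1 holds, with $\beta=1$, fixed $n_k$ and $r\ge K-1$. Suppose also that each $\xi_{k,i}$ has a density. For the linear kernel and every $\varepsilon>0$, there is $c>0$ such that*

$$
\liminf_{p\to\infty}\Pr\big\{\mathcal V(W)\ge c\text{ for all }W\in\mathcal W_p\big\}\ge1-\varepsilon.
$$

The reason is that an optimal layer which ignored the spikes would, by (4), have to weight all observations of a class equally. It would then pick up the class averages of the spike factors, so it could not ignore the spikes after all.

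### 4.2 A sharp threshold for removing the spikes

Now let the sample sizes grow with $p$. Write $\tilde\mu_k=(I-UU^\top)\mu_k/\sqrt p$. Choose $\nu_1=0,\nu_2,\dots,\nu_K\in\mathbb R^{K-1}$ with $\|\nu_k-\nu_l\|=\lim_p\|\tilde\mu_k-\tilde\mu_l\|$.

**Assumption 3 (Growing samples).** Assumption 1 holds with $\beta=1$, the points $\nu_k$ are affinely independent, and $n\to\infty$ as $p\to\infty$.

The *latent classes* are the laws of $(\nu_k,a_k+\xi_k)$ on $\mathbb R^{K-1}\times\mathbb R^r$, where $\xi_k$ has the factor law of class $k$. Their KMDP subspace is $\mathbb R^{K-1}\times\{0\}$. Let $\Omega^*$ and $\rho^*$ be the corresponding quantities of Section 2. The latent tilt vanishes exactly when $a_1=\dots=a_K$, that is, when the scaled mean differences are asymptotically orthogonal to the spikes. In that case,

$$
\rho^*=\inf_\pi\Big\|\sum_{k,l}\Omega^*_{kl}\,\mathbb E_\pi\,\xi_k\xi_l^\top\Big\|_{\rm op}, \tag{10}
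$$

where $\pi$ ranges over couplings of the factor laws. Put $\omega_p=N\max_k\|R_k\|_{\rm op}/p$.

**Theorem 5 (The threshold for self-correction).** *Suppose that Assumption 3 holds and that the kernel is linear.*

*(a) Let $a_1=\dots=a_K$ and $\rho^*<1$. Suppose either that $N^2\zeta_p\to0$, or that the $Z_{k,i}$ are Gaussian and $\omega_p\to0$. Then $\mathcal V(W)=o_P(1)$ uniformly over $W\in\mathcal W_p$. If $U^\top\mu_k$ does not depend on $k$, the rate is $O_P(1/n+\omega_p)$.*

*(b) Suppose that the $a_k$ are not all equal, or that $\rho^*>1$. For every $\lambda>0$, there are $c>0$ and a frozen, bounded, Lipschitz head, both independent of $p$, with the following property. Under class-balanced cross-entropy, with probability tending to one, every $c$-optimal first layer has $\mathcal V(W)\ge c$.*

*(c) Let $K=2$, $a_1=a_2$ and $\Delta=\|\nu_1-\nu_2\|^2$. Suppose that some unit vector $u$ satisfies*

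$$
|\mathbb E(u^\top\xi_1)_+-\mathbb E(u^\top\xi_2)_+|>\sqrt\Delta.
$$

*Train a two-layer ReLU network of fixed width $m\ge2$, with class-balanced logistic loss, free biases and weight decay $\lambda<\sqrt\Delta/8$ on both layers. There is $c>0$ such that, with probability tending to one, every network within $c$ of the optimal value has $\mathcal V(W)\ge c$.*

For Gaussian residuals with bounded covariance eigenvalues, part (a) allows any $N=o(p)$. If all classes have the same factor law, the coupling $\xi_1=\dots=\xi_K$ gives $\rho^*=0$. Shared critical spikes of any size are then removed, with no auxiliary sample and no knowledge of $r$.

For two classes with Gaussian factors and $\Theta_k=\operatorname{diag}(\theta_{k1},\dots,\theta_{kr})$, formula (10) becomes

$$
\rho^*=\max_j\frac{(\sqrt{\theta_{1j}}-\sqrt{\theta_{2j}})^2}{\Delta}.
$$

The lower bound is the triangle inequality in $L^2$ for each coordinate. Equality holds when both factors are generated from one standard Gaussian vector. The threshold is thus crossed when the standard deviations of the two classes along a spike differ by more than the distance between the means. In this example, part (c) applies whenever $\rho^*>2\pi$, so the failure also occurs in a standard trainable network.

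For standard deep networks, no upper restriction on the sample size is needed.

**Corollary 2 (Test piling at every layer).** *Suppose that Assumption 3 holds, with $a_1=\dots=a_K$ and $\rho^*<1$. Consider fully connected ReLU networks with input $X/\sqrt p$, fixed depth $L\ge2$, hidden widths at least $K$, and free biases. Use class-balanced cross-entropy and weight decay $\lambda$ on every weight matrix. There is $\lambda_0>0$ such that the following holds for each fixed $\lambda<\lambda_0$ and any networks within $o_P(1)$ of the optimal value.*

*At every layer, the within-class test variances, conditional on the fitted network, tend to zero in probability. With probability tending to one, all distances between the class means at every layer exceed a positive constant. The test error tends to zero.*

## 5 Conclusion

For a dense weight-decayed first layer and classes that can be piled by an affine map, one transport index of the data decides whether collapse is optimal for every architecture. When the tilt vanishes and the mismatch is below one, every optimal first layer factors through maximal data piling. This carries the weak-spike theory from kernel maps to networks that learn features. It also identifies the threshold below which such networks remove critical spikes.

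Several questions remain open. We do not prove that gradient descent reaches the minimizers studied here. Theorem 4 and the negative parts of Theorem 5 concern the first layer, and later layers may still discard the variation it retains. The general converse uses a head constructed for the data, so a particular architecture may tolerate more mismatch. We have not settled test piling at the boundary $\rho^*=1$, and we report no simulations.

## A Technical details

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The new layer is affine, with linear part $W\sum_kx_kq_k^\top$. Since $s_k=\delta_{kl}$ on class $l$, it sends that class to $Wx_l+b$. Its objective is therefore

$$
\sum_l\varphi_l(Wx_l+b)+\lambda\|WT_{\mathbf x}\|^2.
$$

Under any coupling, the expectation of the first term is the unpenalized loss of $(W,b)$. If $(W,b)$ is $\varepsilon$-optimal, the displayed value is at least $\mathcal L_\lambda(W,b)-\varepsilon$ for every $\mathbf x$. Taking expectations and cancelling the finite loss gives (4).

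Finally, $W(I-\Pi_{\mathcal S})x$ is the same at all support points, so it can be absorbed into the bias. Replacing $W$ by $W\Pi_{\mathcal S}$ then preserves the loss. It strictly lowers the penalty unless $W=W\Pi_{\mathcal S}$. □

*Proof of Theorem 1.* Put $W_\perp=W(I-\Pi)$, $u=\|W\Pi\|$ and $v=\|W_\perp\|$, so that $\|W\|^2=u^2+v^2$. Since $WT_{\mathbf x}=W\Pi+W_\perp D_{\mathbf x}$,

$$
\begin{aligned}
\mathbb E_\pi\|WT_{\mathbf x}\|^2
&=u^2+2\langle W\Pi,W_\perp\mathbb ED_{\mathbf x}\rangle+\operatorname{tr}\{W_\perp\mathbb E_\pi(D_{\mathbf x}D_{\mathbf x}^\top)W_\perp^\top\}\\
&\le u^2+2\alpha uv+\|\mathbb E_\pi D_{\mathbf x}D_{\mathbf x}^\top\|_{\rm op}\,v^2.
\end{aligned}\tag{11}
$$

Combine this with (4) and take the infimum over $\pi$ to obtain

$$
(1-\rho)v^2\le2\alpha uv+\varepsilon/\lambda.
$$

For nonnegative numbers, $v^2\le Av+A'$ implies $v\le A+\sqrt{A'}$. This proves (5). □

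### A.2 Proof of Theorem 2

*Sufficiency.* We have $\mathbb E_\pi\|WT_{\mathbf x}\|^2\le\|W\|^2\|\mathbb E_\pi T_{\mathbf x}T_{\mathbf x}^\top\|_{\rm op}$. By Lemma 1, the left side of (6) is at most the unpenalized loss of any $(W,b)$ plus $(\lambda\kappa/c)\|W\|^2$. This proves (6) for $c\ge\kappa$.

*The case $\kappa=1$.* With respect to $\mathcal M\oplus\mathcal M^\perp$,

$$
\mathbb E_\pi T_{\mathbf x}T_{\mathbf x}^\top=
\begin{pmatrix}I&\mathbb ED_{\mathbf x}^\top\\ \mathbb ED_{\mathbf x}&\mathbb E_\pi D_{\mathbf x}D_{\mathbf x}^\top\end{pmatrix}.
$$

Applying this matrix to unit vectors of $\mathcal M$ gives $\kappa^2\ge1+\alpha^2$. If $\alpha=0$, the matrix is block diagonal and $\kappa=\max(1,\rho)$.

*Necessity.* Let $c<\kappa$. Identify a finite-dimensional subspace containing all supports with $\mathbb R^d$, and take $m=d$.

**Step 1: a layer that is expensive to collapse.** The matrices $\mathbb E_\pi T_{\mathbf x}T_{\mathbf x}^\top$ form a convex set. The matrices $S\succeq0$ of trace one form a compact convex set. The minimax theorem for a bilinear function on two convex sets, one of them compact (Sion, 1958), gives

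$$
\kappa=\sup_S\inf_\pi\operatorname{tr}(S\,\mathbb E_\pi T_{\mathbf x}T_{\mathbf x}^\top).
$$

Choose $S$ for which the infimum exceeds $c$. After mixing it slightly with $I/d$, we may assume that $S\succ0$. Then $W_1=S^{1/2}$ is invertible, $\|W_1\|=1$, and

$$
\inf_\pi\mathbb E_\pi Q(W_1x_1,\dots,W_1x_K)>c,\qquad
Q(h_1,\dots,h_K):=\Big\|\sum_kh_kq_k^\top\Big\|^2.
$$

**Step 2: dual potentials.** We use multimarginal Kantorovich duality (Kellerer, 1984). For a continuous cost $Q\ge0$ on $(\mathbb R^d)^K$ and given marginals, the least expected cost equals the supremum of $\sum_k\mathbb Ef_k(h_k)$ over bounded continuous $f_k$ with $\sum_kf_k(h_k)\le Q(h)$ everywhere.

Each bounded continuous function is an increasing pointwise limit of bounded Lipschitz functions. Hence there are bounded Lipschitz $f_k$ with

$$
\sum_kf_k(h_k)\le Q(h)\quad\text{for all }h,\qquad
\sum_k\int f_k(W_1x)\,dP_k(x)>c. \tag{12}
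$$

**Step 3: a head that realizes the potentials.** Fix $M>\max_k\|f_k\|_\infty$. For $t>0$, put $W_0=tW_1$ and

$$
F_k(h)=\frac{\lambda t^2}{c\,w_k}\{M-f_k(h/t)\}.
$$

Choose $t$ so small that every $F_k$ takes values in a compact subinterval of $(0,\log K)$. With $s=(s_1,\dots,s_K)$, define

$$
u_k(h)=\log\frac{K-1}{e^{F_k(h)}-1}>0,\qquad
\chi_k(h)=\big(1-2\|s(W_0^{-1}h)-\boldsymbol e_k\|\big)_+ .
$$

Let the head output the logits $g(h)=(\chi_k(h)u_k(h))_{k\le K}$. It is bounded and Lipschitz. At most one $\chi_k(h)$ is nonzero, because the vectors $\boldsymbol e_k$ are $\sqrt2$ apart.

If all logits other than the $k$th vanish, the class-$k$ cross-entropy is

$$
\log\{1+(K-1)e^{-\chi_k(h)u_k(h)}\}\ge F_k(h).
$$

Otherwise the $k$th logit is zero, and the cross-entropy is at least $\log K>F_k(h)$. Thus $\varphi_k\ge w_kF_k$ everywhere. Equality holds at $h=W_0x$ for $x$ in class $k$, since $\chi_k=1$ there. By (12),

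$$
\mathcal L_\lambda(W_0,0)=\frac{\lambda t^2}{c}\Big\{KM-\sum_k\int f_k(W_1x)\,dP_k(x)\Big\}+\lambda t^2<\frac{\lambda t^2KM}{c}.
$$

**Step 4: collapsed layers do worse.** Let $(W,b)$ be collapsed, with piles $h_k$. Then $W$ vanishes on $\mathcal S_0$. Since $\mathcal S=\mathcal M\oplus\mathcal S_0$, we have $W(t_k-t_l)=h_k-h_l$. By (2), $W\Pi=\sum_kh_kq_k^\top$, and so $\|W\|^2\ge Q(h)=t^2Q(h/t)$. Using (12) again,

$$
\mathcal L_{\lambda/c}(W,b)\ge\frac{\lambda t^2}{c}\Big\{KM-\sum_kf_k(h_k/t)+Q(h/t)\Big\}\ge\frac{\lambda t^2KM}{c}.
$$

Hence (6) fails. □

### A.3 Proof of Theorem 3

We first record two facts that are also used later. Write $v_i=R_{y_i}^{1/2}Z_i/\sqrt p$ for the scaled residuals, including those of test observations. Expanding second moments under Assumption 1 gives, for $i\ne j$ and deterministic $u$,

$$
\operatorname{Var}\|v_i\|^2\le C\zeta_p,\qquad
\mathbb E(v_i^\top v_j)^2\le\zeta_p,\qquad
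\mathbb E(u^\top v_i)^2\le\|u\|^2\frac{\|R_{y_i}\|_{\rm op}}{p}\le\|u\|^2\zeta_p^{1/2}. \tag{13}
$$

Next, let $\rho^\otimes\ge\rho$ be the value of $\|\mathbb E_\pi D_{\mathbf x}D_{\mathbf x}^\top\|_{\rm op}$ at the independent coupling. For the KMDP subspace of a sample of fixed size, $\alpha$, $\rho^\otimes$ and $\Omega$ are continuous functions of the Gram matrix $G\succ0$. To see this, realize the sample as the columns of $G^{1/2}$ and note that all subspaces involved have constant dimension.

**Lemma 2 (Block Gram matrices).** *Suppose that $G_{ij}=B_{y_iy_j}+\eta_{y_i}\delta_{ij}$, with $B\succeq0$ and all $\eta_k>0$. Then $\alpha=0$ and $\rho^\otimes<1$. Let $\bar x_l$ be the class means, and define $\Lambda$ by (9). If $\langle x,x_i\rangle=B_{ky_i}$ for all $i$, then $x-\sum_l\Lambda_{lk}\bar x_l$ is orthogonal to $\mathcal S$.*

*Proof.* Realize the sample as $x_i=m_{y_i}+\sqrt{\eta_{y_i}}\,e_i$. Here the $m_k$ have Gram matrix $B$, and the $e_i$ are orthonormal and orthogonal to the $m_k$. The class means are orthogonal to $\mathcal S_0$. Their differences therefore span $\mathcal M$, and $\alpha=0$.

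The covariance $S_k$ of class $k$ is $\eta_k/n_k$ times a projector, and these projectors have orthogonal ranges. Under the independent coupling, $\mathbb ED_{\mathbf x}D_{\mathbf x}^\top=\sum_k\|q_k\|^2S_k$. Hence $\rho^\otimes=\max_k\|q_k\|^2\eta_k/n_k$. Now $1/\|q_k\|$ is the distance from $\bar x_k$ to the affine hull of the other means, so

$$
\|q_k\|^{-2}\ge\frac{\eta_k}{n_k}+\min_{\sum_{l\ne k}c_l=1}\ \sum_{l\ne k}c_l^2\frac{\eta_l}{n_l}>\frac{\eta_k}{n_k}.
$$

This proves $\rho^\otimes<1$.

The means have Gram matrix $B+H$. The matrix with rows $q_k^\top$ is the pseudoinverse of $[\bar x_1,\dots,\bar x_K]J$. Thus $\Omega=\{J(B+H)J\}^+$ and $q_l=\sum_j\Omega_{jl}\bar x_j$.

For the last claim, only inner products with the sample matter, so we may take $x=m_k$. Since $\langle\bar x_j,\bar x_k-m_k\rangle=H_{jk}$,

$$
s_l(m_k)=s_l(\bar x_k)-\langle q_l,\bar x_k-m_k\rangle=\delta_{lk}-(\Omega H)_{lk}=\Lambda_{lk}.
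$$

So $m_k$ and $\sum_l\Lambda_{lk}\bar x_l$ have the same projection onto $\mathcal M$. Both are orthogonal to $\mathcal S_0$, which proves the claim. □

*Proof of Theorem 3.* Since $\beta<1$, the spike term of $X_i/\sqrt p$ tends to zero in probability. Put $x_i=\Phi(X_i)$. By (13) and the continuity of $\psi$,

$$
G_{ij}\xrightarrow{P}B_{y_iy_j}+\eta_{y_i}\delta_{ij},\qquad
\langle\Phi(X_{k,0}),x_i\rangle\xrightarrow{P}B_{ky_i}.
$$

Assumption 2 gives $\eta_k>0$. As in Anonymous (2026), $B+\operatorname{diag}(\eta_k)/j$ is the limiting Gram matrix of class averages of $j$ observations, for every $j$. Hence $B\succeq0$.

By Lemma 2 and continuity, $\alpha=o_P(1)$ and $\rho^\otimes$ converges in probability to a number below one. Theorem 1 gives the first bound. The second follows from

$$
h(X_i)-\bar h_{y_i}=W(I-\Pi)(x_i-\bar x_{y_i}).
$$

For the third, Lemma 1 gives

$$
h(X_{k,0})-h_k^{\rm te}=W\,\Pi_{\mathcal S}\Big\{\Phi(X_{k,0})-\sum_l\Lambda_{lk}\bar x_l\Big\}.
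$$

The norm of the projected vector is a continuous function of the inner products above. By Lemma 2, it vanishes at their limit.

Finally, for $d\perp\mathbf 1$, formula (9) gives $\Lambda d=\{J(B+H)J\}^+Bd$. This vanishes only if $Bd\in\operatorname{span}(\mathbf 1)$, which forces $d^\top Bd=0$. If $B$ is positive definite on $\mathbf 1^\perp$, then $\Lambda$ is a bijection of $\mathbf 1^\perp$. At the limiting Gram matrix, the vectors $\sum_j(\Lambda_{jk}-\Lambda_{jl})\bar x_j$ therefore span $\mathcal M$. By continuity,

$$
\sum_{k<l}\|h_k^{\rm te}-h_l^{\rm te}\|^2\ge c'\|W\Pi\|^2-o_P(1)\|W\|^2
$$

for some $c'>0$. The first bound completes the proof. □

### A.4 Proof of Corollary 1

All quantities are invariant under rescaling, so we work with $X$ itself. Put $\mu=\mu_1-\mu_2$. The sample mean difference is $d=\mu+\sqrt{2/n}\,Z$, where $Z$ is standard Gaussian. It is independent of the sample covariances $S_1,S_2$ and of $\mathcal S_0$, which is a uniformly random subspace of dimension $2n-2$. The KMDP subspace is spanned by $\Pi d=(I-\Pi_0)d$.

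For a vector $u$ independent of $\mathcal S_0$, Markov's inequality gives $\|\Pi_0u\|^2=O_P(n/p)\|u\|^2$. Hence

$$
\alpha=\frac{\|\Pi_0d\|}{\|\Pi d\|}=O_P\big(\sqrt{n/p}\big),\qquad
\|\Pi d\|^2=\{1+o_P(1)\}(\delta^2+2p/n).
$$

The matrix $n(S_1+S_2)$ is distributed as $YY^\top$, where $Y$ is a standard Gaussian $p\times(2n-2)$ matrix. We have $\Pr(\|Y\|_{\rm op}>\sqrt p+\sqrt{2n}+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). Therefore

$$
\rho^\otimes\le\alpha^2+\frac{\|S_1+S_2\|_{\rm op}}{\|\Pi d\|^2}\le\frac12+o_P(1).
$$

Theorem 1 now gives $\|W(I-\Pi)\|=O_P(\sqrt{n/p})\|W\|$ uniformly over $\mathcal W_p$.

The numerator of $\widehat{\mathcal V}$ is at most $\|S_1+S_2\|_{\rm op}\|W(I-\Pi)\|^2$. Since $\mathcal M$ is a line, its denominator is $\|Wd\|^2=\{1+o_P(1)\}\|W\|^2\|\Pi d\|^2$. This proves the first claim.

For the second, put $A=\delta^2/(\delta^2+2p/n)^{1/2}$. We have

$$
\langle\Pi d,\mu\rangle=\|(I-\Pi_0)\mu\|^2+O_P(\delta/\sqrt n)=\{1+o_P(1)\}\delta^2,
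$$

so $\|\Pi\mu\|=\{1+o_P(1)\}A$. By Lemma 1, $W\mu=W\Pi\mu+W\Pi_0\mu$. The first term has norm $\|W\Pi\|\|\Pi\mu\|$. The second has norm $O_P(n\delta/p)\|W\|$, and

$$
\frac{n\delta}{pA}\le\frac np+\frac{\sqrt{2n/p}}{\delta}\to0.
$$

Thus $\mathcal V(W)=2\|W\|^2/\|W\mu\|^2=\{1+o_P(1)\}\,2/A^2$. □

### A.5 Proof of Theorem 4

Write $x_i=X_i/\sqrt p=\tilde x_i+Uz_i$, where $z_i=U^\top x_i$. By (13), $z_i=a_{y_i}+\xi_i+o_P(1)$. Also by (13), the Gram matrix of the $\tilde x_i$ converges to the matrix of Lemma 2 with $B_{kl}=\gamma_{kl}-a_k^\top a_l$ and $\eta_k=\sigma_k^2$. This $B$ is positive semidefinite, being the limiting Gram matrix of the vectors $(I-UU^\top)\mu_k/\sqrt p$.

Let $\Pi$ and $q_k$ belong to the KMDP subspace of the $\tilde x_i$. That subspace is orthogonal to $U$, so it is also a piling subspace for the $x_i$.

Take $W\in\mathcal W_p$. The conclusions of Lemma 1 with $\varepsilon=0$ are homogeneous in $W$, so we may normalize $\|W\|=1$. Put $u=\|WU\|\le1$. All $O_P(1)$ and $o_P(1)$ factors below depend only on the data.

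We have $T_{\mathbf x}=T_{\tilde{\mathbf x}}+U\sum_kz_kq_k^\top$, where $z_k$ is the spike coordinate of the member chosen from class $k$. Apply (4) with the independent coupling, and then apply (11) to the projected sample. Writing $\tilde\alpha$ and $\tilde\rho^\otimes$ for the quantities of that sample, we obtain

$$
1\le\mathbb E\|WT_{\tilde{\mathbf x}}\|^2+O_P(1)u
\le\|W\Pi\|^2+2\tilde\alpha+\tilde\rho^\otimes\|W(I-\Pi)\|^2+O_P(1)u.
$$

By Lemma 2 and continuity, it follows that

$$
\|W(I-\Pi)\|\le O_P(1)\sqrt u+o_P(1). \tag{14}
$$

Since $W=W\Pi_{\mathcal S}$, we can write $W=\sum_ic_ix_i^\top$ with $c_i\in\mathbb R^m$ and $\sum_ic_i=0$. The Gram matrix of the $x_i$ is $O_P(1)$ and dominates that of the $\tilde x_i$. Hence $\sum_i\|c_i\|^2$ and its reciprocal are both $O_P(1)$.

For $i,j$ in class $k$,

$$
W(\tilde x_i-\tilde x_j)=\sum_lc_l\langle\tilde x_l,\tilde x_i-\tilde x_j\rangle=\sigma_k^2(c_i-c_j)+o_P(1).
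$$

Because $\Pi(\tilde x_i-\tilde x_j)=0$, (14) shows that each $c_i$ is within $O_P(1)\sqrt u+o_P(1)$ of its class average $\bar c_k$. From $WU=\sum_ic_iz_i^\top$ we then get

$$
\Big\|\sum_kn_k\bar c_k\bar z_k^\top\Big\|\le O_P(1)\sqrt u+o_P(1).
$$

The class averages $\bar z_k$ converge in distribution to independent vectors with densities on $\mathbb R^r$. Since $r\ge K-1$, these limits are affinely independent almost surely. As $\sum_kn_k\bar c_k=0$, it follows that

$$
\max_k\|\bar c_k\|\le O_P(1)\Big\|\sum_kn_k\bar c_k\bar z_k^\top\Big\|.
$$

Combining these bounds gives $1\le O_P(1)\sqrt u+o_P(1)$. Thus $1/u=O_P(1)$ uniformly over $\mathcal W_p$.

The numerator of (8) is at least $p\,\lambda_{\min}(\Theta_1)u^2$, and the denominator is at most $Cp$. This proves the theorem. □

### A.6 Proof of Theorem 5

Put $a_{k,p}=U^\top\mu_k/\sqrt p$, so that

$$
x_{k,i}=X_{k,i}/\sqrt p=\tilde\mu_k+U(a_{k,p}+\xi_{k,i})+v_{k,i}.
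$$

Let $\tau_p^2=\max_k\|n_k^{-1}\sum_iv_{k,i}v_{k,i}^\top\|_{\rm op}$. Bounding the operator norm by the Frobenius norm and using (13) gives $\mathbb E\tau_p^4\le C(1/n+\zeta_p)$. Hence, at any growth rate of the sample sizes and for every $W$,

$$
\tau_p=o_P(1),\qquad \frac1{n_k}\sum_i\|Wv_{k,i}\|^2\le\tau_p^2\|W\|^2. \tag{15}
$$

*Proof of (a).* For a random operator $D$, define

$$
|D|_\pi=\|\mathbb E_\pi DD^\top\|_{\rm op}^{1/2}=\sup_{\|u\|=1}\big(\mathbb E_\pi\|D^\top u\|^2\big)^{1/2}.
$$

This is a seminorm. We describe a coupling by indices $I_1,\dots,I_K$, each uniform on its class.

**Step 1: the factor term.** Let $q_1,\dots,q_K$ be possibly random vectors that sum to zero and whose Gram matrix converges to $\Omega^*$ in probability. Put

$$
D^\circ=\sum_kU(a_{k,p}+\xi_{k,I_k})q_k^\top,\qquad e_p=\max_k\|a_{k,p}-a_{1,p}\|.
$$

Here $e_p\to0$. We claim that

$$
\|\mathbb E_\pi D^\circ\|_{\rm op}=O_P(n^{-1/2}+e_p),\qquad \inf_\pi|D^\circ|_\pi^2\le\rho^*+o_P(1). \tag{16}
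$$

The first bound holds because $\sum_kq_k=0$ and the factor averages are $O_P(n^{-1/2})$.

For the second, each empirical factor law converges weakly to the true law, together with its second moment. It therefore converges in the quadratic Wasserstein distance (Villani, 2009, Theorem 6.9), in probability. Draw $(\xi_1^*,\dots,\xi_K^*)$ from any fixed coupling in (10). Given $\xi_k^*$, draw $I_k$ from an optimal coupling of the true and empirical laws of class $k$. Then $\mathbb E_\pi\|\xi_k^*-\xi_{k,I_k}\|^2=o_P(1)$. The triangle inequality gives

$$
|D^\circ|_\pi^2\le\Big\|\sum_{k,l}\Omega^*_{kl}\,\mathbb E\,\xi_k^*\xi_l^{*\top}\Big\|_{\rm op}+o_P(1).
$$

The fixed coupling was arbitrary, so (16) follows.

**Step 2: the residual Gram matrix.** Under either growth condition, $\omega_p\to0$ and

$$
\big\|(v_i^\top v_j)_{i,j\le N}-\operatorname{diag}(\sigma_{y_i}^2)\big\|_{\rm op}=o_P(1). \tag{17}
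$$

If $N^2\zeta_p\to0$, then $\omega_p\le N\zeta_p^{1/2}\to0$. By (13), the Gram matrix minus its mean has expected squared Frobenius norm at most $CN^2\zeta_p$, which gives (17).

In the Gaussian case, fix a unit vector $u\in\mathbb R^N$. The vector $\sum_iu_iv_i$ is centered Gaussian, with a covariance $S$ satisfying $\operatorname{tr}S\le C$ and $\|S\|_{\rm op}\le\omega_p/N$. Its squared norm differs from $\operatorname{tr}S$ by at most $2\sqrt{t\operatorname{tr}S^2}+2t\|S\|_{\rm op}$, except with probability $2e^{-t}$ (Laurent & Massart, 2000, Lemma 1). Take $t=3N$, so that this deviation is $O(\omega_p^{1/2})$. A union bound over a $1/4$-net of the sphere with at most $9^N$ points gives (17).

**Step 3: a piling subspace orthogonal to the spikes.** Let $\Pi_V$ project onto the span of the columns of $U$ and the training residuals. Put $m_k=(I-\Pi_V)\tilde\mu_k$. Then $(I-\Pi_V)x_{k,i}=m_k$ for every training observation.

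By (13), $\sum_i\|U^\top v_i\|^2=O_P(\omega_p)$. Hence (17) also holds for the vectors $(I-UU^\top)v_i$. Since $\tilde\mu_k$ is orthogonal to $U$,

$$
\|\tilde\mu_k-m_k\|^2\le O_P(1)\sum_i(v_i^\top\tilde\mu_k)^2=O_P(\omega_p).
$$

With probability tending to one, $\mathcal M=\operatorname{span}\{m_k-m_l\}$ is therefore a piling subspace. It is orthogonal to $U$, and its matrix $\Omega$ converges to $\Omega^*$. For this subspace,

$$
D_{\mathbf x}=D^\circ+\sum_k(\tilde\mu_k-m_k)q_k^\top+\sum_kv_{k,I_k}q_k^\top.
$$

The middle term is $O_P(\omega_p^{1/2})$. The last term has seminorm at most $\tau_p\sum_k\|q_k\|$ under every coupling, and $\tau_p=O_P(n^{-1/2})$ by (17). Together with (16), this gives

$$
\alpha=O_P(n^{-1/2}+e_p+\omega_p^{1/2}),\qquad\rho\le\rho^*+o_P(1).
$$

**Step 4: the test variance.** By Theorem 1, uniformly over $\mathcal W_p$,

$$
\|WU\|\le\|W(I-\Pi)\|\le O_P(1)\,\alpha\|W\|.
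$$

The numerator of (8), divided by $p$, is at most $C\|WU\|^2+\omega_p\|W\|^2$.

For the denominator, $(\mu_k-\mu_l)/\sqrt p=m_k-m_l+o_P(1)$. Moreover, $\sum_{k<l}(m_k-m_l)(m_k-m_l)^\top\succeq c\Pi$ for a constant $c>0$, with probability tending to one. So the denominator, divided by $p$, is at least $\{c-o_P(1)\}\|W\|^2$.

Thus $\mathcal V(W)=O_P(1/n+e_p^2+\omega_p)$, which proves (a). □

Parts (b) and (c) use the following lemma.

**Lemma 3 (Transferring a latent gap).** *Suppose that Assumption 3 holds. Fix a width $m$, a number $\lambda>0$, nonnegative class losses $\varphi_k^\vartheta$, and a nonnegative penalty on $\vartheta$, all independent of $p$. Suppose that the Lipschitz constants of the $\varphi_k^\vartheta$ are bounded on each sublevel set of the penalty. On the latent classes, let $F_{\rm col}$ be the infimum of the full objective over networks with a collapsed first layer. Suppose that some network has latent objective $F_0<F_{\rm col}$.*

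*Then there is $c>0$ such that, with probability tending to one, every network within $c$ of the optimal training objective has $\mathcal V(W)\ge c$.*

*Proof.* Define a linear map $A_p:\mathbb R^{K-1}\times\mathbb R^r\to\mathbb R^p$ by $A_p(\nu_k,z)=\tilde\mu_k-\tilde\mu_1+Uz$. Then $A_p^\top A_p\to I$, and

$$
x_{k,i}=\tilde\mu_1+A_p(\nu_k,a_{k,p}+\xi_{k,i})+v_{k,i}.
$$

Let $(W_0,b_0,\vartheta_0)$ have latent objective $F_0$. Use the same head with the first layer $x\mapsto W_0A_p^+(x-\tilde\mu_1)+b_0$. By (15) and the law of large numbers, its training objective is $F_0+o_P(1)$.

Now take any $(W,b,\vartheta)$ within $(F_{\rm col}-F_0)/2$ of the optimum. With probability tending to one, its objective is at most $F_{\rm col}$. Then $\|W\|$ and the Lipschitz constants are bounded by a constant. The latent first layer

$$
(\nu,z)\mapsto W\{\tilde\mu_1+A_p(\nu,0)\}+b
$$

is collapsed. It has piles $W\tilde\mu_k+b$ and norm at most $\{1+o(1)\}\|W\|$.

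By (15) and the law of large numbers, the class averages of $\|W(x_{k,i}-\tilde\mu_k)\|$ are at most $C\|WU\|+o_P(1)$. The training objective of $(W,b,\vartheta)$ is therefore at least $F_{\rm col}-C'\|WU\|-o_P(1)$. It follows that $\|WU\|$ exceeds a positive constant with probability tending to one. Finally,

$$
\mathcal V(W)\ge\frac{\lambda_{\min}(\Theta_1)\|WU\|^2}{C\|W\|^2}.
$$

This proves the lemma. □

*Proof of (b).* The latent classes have positive tilt or mismatch above one, so their transport index exceeds one. Theorem 2 with $c=1$ gives a frozen, bounded, Lipschitz head for which $F_0<F_{\rm col}$. Apply Lemma 3. □

*Proof of (c).* Write the network as $f(x)=c_0+\sum_jc_j(W_jx+b_j)_+$, where $W_j$ is the $j$th row of $W$. Put $\phi(t)=\log(1+e^{-t})$. The latent objective is

$$
\tfrac12\mathbb E_1\phi(f)+\tfrac12\mathbb E_2\phi(-f)+\lambda\sum_{j\ge1}(c_j^2+\|W_j\|^2),
$$

where $\mathbb E_k$ denotes expectation under latent class $k$.

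Suppose that the first layer is collapsed, and let the output on class 1 exceed that on class 2 by $2t$. Then

$$
2|t|\le\sqrt\Delta\sum_j|c_j|\|W_j\|\le\tfrac12\sqrt\Delta\sum_j(c_j^2+\|W_j\|^2).
$$

By convexity of $\phi$, the objective is at least $\phi(t)+4\lambda|t|/\sqrt\Delta$. Since $\lambda<\sqrt\Delta/8$, this function is minimized at some $t_*>0$ with $\phi'(t_*)=-4\lambda/\sqrt\Delta$. Its minimum is attained by a single unit directed along $\nu_1-\nu_2$ and vanishing on class 2, with $c_1=\|W_1\|$ and $c_0=-t_*$. The minimum therefore equals $F_{\rm col}$.

Add a second unit $\pm\varsigma\,\{u^\top(z-a_1)\}_+$, where $z$ is the spike coordinate and $\varsigma\ge0$. With balanced weights, it costs $2\lambda\varsigma$. For the better sign, the right derivative of the objective at $\varsigma=0$ is

$$
2\lambda\left(1-\frac{|\mathbb E(u^\top\xi_1)_+-\mathbb E(u^\top\xi_2)_+|}{\sqrt\Delta}\right)<0.
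$$

So some network has $F_0<F_{\rm col}$. The head has Lipschitz constant at most $(\sum_{j\ge1}c_j^2)^{1/2}$, and Lemma 3 applies. □

### A.7 Proof of Corollary 2

Consider the residual-free sample $x_i^\circ=x_i-v_i$. For large $p$, it has the piling subspace $\operatorname{span}\{\tilde\mu_k-\tilde\mu_l\}$, which is orthogonal to $U$. For this subspace, $D_{\mathbf x}=D^\circ$. The proof of (16) used no upper bound on $N$. Hence the tilt is $o_P(1)$ and the mismatch is at most $\rho^*+o_P(1)$.

We first bound the optimal value. Let the first layer compute the $K$ barycentric coordinates of this subspace. Let the intermediate layers copy these coordinates, and let the last layer multiply them by $M$. By (15), this network has objective at most

$$
\log\{1+(K-1)e^{-M}\}+\lambda\{\operatorname{tr}\Omega^*+K(L-2)+KM^2\}+o_P(1).
$$

Choose $M$ and then $\lambda_0$ so that the deterministic part is below $(\log2)/(2K)$ for all $\lambda<\lambda_0$. With probability tending to one, the given near-minimizer also has objective below $(\log2)/(2K)$. Its squared weight norms then sum to at most $1/\lambda$. All maps between its layers are therefore Lipschitz, with a constant depending only on $L$ and $\lambda$.

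Freeze the later layers. By (15), the objectives (1) for the samples $x_i$ and $x_i^\circ$ differ by $o_P(1)$, uniformly over all biases and all first layers of squared norm at most $2/\lambda$. Layers of larger norm have objective above $2$ and cannot compete. So the fitted first layer $(W,b)$ is $o_P(1)$-optimal for the residual-free sample. Theorem 1 gives $\|WU\|=o_P(1)$.

Consequently, $W(x-\tilde\mu_k)$ has mean square $o_P(1)$ over training class $k$, by (15). It also has conditional mean square $o_P(1)$ for a class-$k$ test observation, by (13). The Lipschitz bounds carry this concentration to every layer, around the image of $\tilde\mu_k$.

Let $f$ denote the logits. The average training loss of each class is below $(\log2)/2$. Hence the softmax of $f(\tilde\mu_k)$ gives class $k$ probability at least $2^{-1/2}-o_P(1)$. Since $2^{-1/2}>1/2$, the $k$th logit exceeds the others by a fixed amount with probability tending to one. The test error therefore tends to zero, and the points $f(\tilde\mu_k)$ are separated by a positive constant. The map from each layer to the logits is Lipschitz, so the piles at every earlier layer are separated by a positive constant as well. □
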